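\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title{Control with learning on the fly:\\
finite fuel tax regret for unknown linear dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the fully actuated system $dq=(Aq+u)\,dt+dW$ in $\R^n$, started at the
origin, with a positive definite quadratic cost over a known finite horizon.
Nothing is known about the matrix~$A$. We construct a strategy whose expected
cost, for every~$A$, is at most that of an opponent who knows $A$ and plays
optimally, but pays $\lambda$ times as much for control. There is no additive
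error. The tax $\lambda$ is finite for every horizon, and depends only on $n$
once the normalized horizon is at least one. In particular, the strategy has a
bounded competitive ratio, and it always does better than applying no control.
We also show that the required tax is unbounded as the horizon tends to zero,
and that no finite tax suffices for the scalar problem with an unknown control
coefficient.
\end{abstract}

\section{Motivation and introduction}
\label{sec:intro}

Suppose we must control a system in a single run, with no model and no time for
experiments. Can cheaper fuel make up entirely for our ignorance of the dynamics?

Fefferman, Guill\'en Pegueroles, Rowley and Weber~\cite{FGRW} made this question
precise. They defined the \emph{fuel tax regret} to be the least factor by which
an informed opponent's control cost must be raised so that one strategy matches
that opponent for every value of the unknown parameter. They computed it for a
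particle on the line with an unknown constant drift. They then proposed two harder
models, in which the unknown parameter multiplies either the position or the
control. We show that the fuel tax regret is finite for the first model, in every
dimension, and infinite for the second.

Earlier work on these two models concerns other notions of regret, in dimension
one. Carruth, Eggl, Fefferman, Rowley and Weber~\cite{CEFRW} obtained bounded
multiplicative regret for the first model, with a bound that depends on the
horizon. Optimal strategies for a bounded parameter, and almost optimal ones for
an unbounded parameter, were found in~\cite{CEFR1,CEFR2} under an assumption on a
Bellman equation. Carruth~\cite{Carruth} obtained bounded multiplicative regret
for the second model. Unknown additive disturbances are studied further
in~\cite{GGFR,FB}. For unknown matrices there is a large literature on additive
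regret over long horizons, for instance~\cite{AS,CKM,CH}. It does not require full
actuation, but its bounds depend on the size of the unknown matrices. Handicapping
the opponent is familiar in online algorithms as resource augmentation~\cite{ST,KP}.

Finite fuel tax regret is a much more rigid requirement than bounded
multiplicative regret, because the opponent can always avoid the tax by doing
nothing. Take $n=1$ and $A=-k$, with $k$ large. Over a horizon $T$, doing nothing
costs about $T/(2k)$, and an opponent with tax $\lambda$ saves about
$T/(8\lambda k^3)$. Our total saving cannot exceed about $T/(8k^3)$, and every
precaution we take against instability must be paid for out of that amount. The
same strategy must also control violently unstable systems. In higher dimensions
these behaviors occur together, on unrelated time scales, coupled by a matrix that
may be arbitrarily far from normal.

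Our strategy first watches the system, as does the strategy in~\cite{CEFRW}. If an
alarm sounds, an adaptive controller takes over. Otherwise we apply a small push
just before the final time. The alarm thresholds and the size of the push are
calibrated by the observed fluctuations of the cost, which measure how much can be
gained by control.

\section{The problem}
\label{sec:problem}

The position $q(t)\in\R^n$ evolves according to
\begin{equation}\label{eq:dyn}
  dq=(Aq+u)\,dt+dW,\qquad q(0)=0,
\end{equation}
where $W$ is a standard Brownian motion in $\R^n$, $u(t)\in\R^n$ is the control,
and $A$ is an arbitrary real $n\times n$ matrix. When the price of fuel is
$\lambda$, the cost is
\begin{equation}\label{eq:cost}
  \int_0^T\big(q^\top Qq+\lambda|u|^2\big)\,dt .
\end{equation}
The horizon $T$ and the positive definite matrix $Q$ are known. Brownian rescaling
multiplies $Q$ by $c^2$ and divides $T$ by $c$. We use it to normalize
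$Q\succeq I$.

A \emph{strategy} determines $u(t)$ from the history up to time $t$, without
reference to~$A$. We require that \eqref{eq:dyn} have a unique solution for each
$A$, with uniqueness holding also up to any stopping time. Independent
randomization is allowed, although our strategy will not use it.

\section{Notions of optimality}
\label{sec:optimality}

Let $J_\cS(A)$ be the expected value of \eqref{eq:cost} for a strategy $\cS$, with
$\lambda=1$. Let $J_\lambda(A,T)$ be the least expected cost for an opponent who
knows $A$ and pays the price $\lambda$. Thus $J_\infty(A,T)$ is the expected cost
of doing nothing. The \emph{fuel tax regret} is the infimum of those $\lambda$ for
which some strategy satisfies
\begin{equation}\label{eq:goal}
  J_\cS(A)\le J_\lambda(A,T)\qquad\text{for all }A .
\end{equation}

\begin{theorem}\label{thm:main}
For every $n\ge1$ and $T>0$ there is a finite $\lambda$, depending only on $n$ and
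$\min(T,1)$, such that for each $Q\succeq I$ some strategy
satisfies~\eqref{eq:goal}.
\end{theorem}

Since $J_\lambda\le\lambda J_1$ and $J_\lambda<J_\infty$, this strategy has
multiplicative regret at most $\lambda$, and it beats doing nothing for every~$A$.
Our second result marks two limits of the first.

\begin{theorem}\label{thm:limits}
Let $n=1$ and $Q=1$.
\begin{enumerate}
\item[(a)] The fuel tax regret for \eqref{eq:dyn} tends to infinity as $T\to0$.
\item[(b)] For the dynamics $dq=\beta u\,dt+dW$, $q(0)=0$, with $\beta\in\R$
unknown, the fuel tax regret is infinite for every~$T$.
\end{enumerate}
\end{theorem}

\paragraph{Conventions.}
We write $\|\cdot\|_m$ for the $L^m$ norm of a random variable. Exponents called
$K,K_0,K_1,\dots$ depend only on~$n$. The proof uses the following parameters,
chosen in this order:
\begin{itemize}
\item a small $\alpha>0$, a large $p$, and $\gamma=1/(48p)$, all depending only on $n$;
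\item $M=\max(M_0,1/T)$, where $M_0$ is large and depends only on $n$; we put
$\Lambda=M^\alpha$;
\item a large $\Gamma$, and finally $\lambda$, both depending only on $n$ and $M$.
\end{itemize}
Positive constants $C,c$ depend only on $n,\alpha,p$ and the order $m$ of any
moment involved. Constants $C_M$ may also depend on~$M$. None depends on $A$
or~$Q$.

We use two facts about a polynomial $F$ of degree at most two in Gaussian
variables, or an $L^2$ limit of such polynomials. The first is that
$\|F\|_m\le C\|F\|_2$. The second is the inequality of Carbery and
Wright~\cite{CW}: for $F\neq0$,
\begin{equation}\label{eq:CW}
  P\big(|F|\le y\|F\|_2\big)\le Cy^{1/2},
\end{equation}
with an absolute constant.

\section{Optimal control for a known matrix}
\label{sec:known}

Fix $A$ and drop it from the notation. The solution of \eqref{eq:dyn} with $u=0$
will be called the \emph{passive} process.

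\subsection{The opponent's cost}

Define an operator on $L^2([0,t];\R^n)$ by
\[
  (G_tf)(s)=Q^{1/2}\int_0^s e^{A(s-r)}f(r)\,dr .
\]
Let $\mu_1(t)\ge\mu_2(t)\ge\cdots$ be the eigenvalues of $G_t^*G_t$, and put
$v(t)=\sum_i\mu_i(t)^2$. These quantities are continuous and nondecreasing in~$t$.
For an interval $I$ write $X(I)=\int_I q^\top Qq\,dt$. For the passive process,
$X([0,t])$ is a sum of independent $\chi^2_1$ variables with weights $\mu_i(t)$,
so its variance is $2v(t)$.

The logarithmic transformation of the Bellman equation~\cite{Fleming} gives
\begin{equation}\label{eq:logdet}
  J_\lambda(t)=-2\lambda\log E\,e^{-X([0,t])/(2\lambda)}
  =\lambda\sum_i\log\big(1+\mu_i(t)/\lambda\big).
\end{equation}
Starting from a position $z$ adds the optimal cost of the noiseless problem
from~$z$, which is nonnegative. Consequently,
\begin{equation}\label{eq:basic}
  J_\lambda(t)\ge J_\infty(t)-\frac{v(t)}{2\lambda},\qquad
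  J_\lambda(s+t)\ge J_\lambda(s)+J_\lambda(t).
\end{equation}
Formula \eqref{eq:logdet} holds for every positive semidefinite cost matrix. Since
$\det(I+B_1+B_2)\le\det(I+B_1)\det(I+B_2)$ for positive trace class operators,
\begin{equation}\label{eq:subadd}
  \text{the optimal cost from the origin is subadditive in the cost matrix.}
\end{equation}

\subsection{Estimates uniform in the matrix}

Let $a$ be the largest real part of an eigenvalue of $A$ if this is positive, and
let $a=0$ otherwise. Put
\[
  \Sigma_t=\int_0^te^{Ar}e^{A^\top r}\,dr,\qquad |z|_t^2=z^\top\Sigma_t^{-1}z .
\]
Then $\Sigma_t$ is the covariance of the passive $q(t)$, and $|z|_t^2$ is the least
fuel needed to reach $z$ from the origin in time $t$ without noise.

The next lemma replaces any bound on the size of~$A$. It uses the
Cayley--Hamilton theorem in the manner of Tur\'an's inequalities for exponential
sums; see~\cite{Ghai} for a related use in online prediction.

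\begin{lemma}\label{lem:growth}
Let $0<s\le t$ and $as\le1$. Put $g=C(t/s)^{K_0}e^{2at}$, for suitable $C$ and $K_0$.
\begin{enumerate}
\item[(a)] $\Sigma_t\preceq g\Sigma_s$, and $|e^{Ar}z|_s^2\le g|z|_s^2$ for $0\le r\le t$.
\item[(b)] $\int_0^t|Q^{1/2}e^{Ar}z|^2dr\le g\sqrt{v(s)}\,|z|_s^2$.
\item[(c)] $c(t/s)v(s)\le v(t)\le g^2v(s)$. Moreover, the list of the $\mu_i(t)$
dominates the list in which each $c\mu_i(s)$ is repeated
$\lfloor t/((n+1)s)\rfloor$ times.
\item[(d)] Without noise, we can steer $z$ to the origin so that, for every $Q'\succeq0$,
\[
  \int|u|^2\le C|z|_s^2,\qquad
  \int q^\top Qq\le C\sqrt{v(s)}\,|z|_s^2,\qquad
  \int q^\top Q'q\le Cs\tr(Q'\Sigma_s)\,|z|_s^2 .
\]
\item[(e)] The passive process satisfies $P(|q(t)|_s\le y)\le Cye^{-at}$. If
$at\ge1$, then $\mu_1(t)\ge ce^{2at}/a^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta=s/(n+1)$ and $F=e^{A\delta}$. Newton interpolation of the function
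$\zeta^j$ at the eigenvalues of $e^{-a\delta}F$, which lie in the unit disc, gives
\begin{equation}\label{eq:powers}
  F^j=\sum_{k<n}c_{jk}F^k,\qquad |c_{jk}|\le C(1+j)^ne^{a\delta j}.
\end{equation}
We have $\Sigma_t\preceq\sum_{j\le t/\delta}F^j\Sigma_\delta(F^j)^\top$, and the
terms with $j<n$ add up to $\Sigma_{n\delta}\preceq\Sigma_s$. So \eqref{eq:powers}
and Cauchy--Schwarz give the first claim in~(a). The second follows from
$e^{Ar}\Sigma_se^{A^\top r}\preceq\Sigma_{r+s}$. Note also that (a), applied to the
pair $\delta\le s$, gives $|z|_\delta\le C|z|_s$.

Divide time into windows of length $\delta$. Let $R$ map an input on one window to
the position at its end, and let $O$ map $z$ to the function $Q^{1/2}e^{Ar}z$ on
one window. The diagonal blocks of $G_t$ are $G_\delta$. The blocks below the
diagonal are $OF^jR$, and have rank at most~$n$. For $k<n$, the operator $OF^kR$ is
a block of $G_s$, so its norm is at most $v(s)^{1/4}$. By \eqref{eq:powers},
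\[
  \|OF^jR\|\le C(1+j)^ne^{a\delta j}v(s)^{1/4}.
\]
Writing $z=Rf$ with $\|f\|=|z|_\delta$ gives~(b). Since $v(t)^{1/4}$ is the
Schatten $4$-norm of $G_t$, summing over blocks gives the upper bound in~(c).

Now take windows of any length $\ell$ with $a\ell\le1$, and let
$\zeta^n+c_1\zeta^{n-1}+\dots+c_n$ be the characteristic polynomial of $e^{A\ell}$.
Then $|c_k|\le C$. By Cayley--Hamilton, the input
\begin{equation}\label{eq:loop}
  (f,\;c_1f,\;\dots,\;c_nf)
\end{equation}
on $n+1$ consecutive windows takes the origin back to the origin. Take $\ell=s$,
place such inputs end to end, and keep only the output on the first window of each.
The result is a direct sum of copies of $G_s$, obtained by composing $G_t$ with
operators of norm at most~$C$. This proves the rest of~(c).

For (d), take $\ell=\delta$ and $z=Rf$ as above, and use the control
$(c_1f,\dots,c_nf)$. The trajectory is part of the response to \eqref{eq:loop} on
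$[0,s]$. The squared norm of $G_s$ is at most $\sqrt{v(s)}$. With $Q'$ in place of
$Q$, its squared Hilbert--Schmidt norm is at most $s\tr(Q'\Sigma_s)$.

If $at\le1$, the first claim in (e) follows from $\Sigma_t\succeq\Sigma_s$. If
$at\ge1$, choose a complex unit vector $w$ with $w^*A=\zeta w^*$ and
$\operatorname{Re}\zeta=a$. Then $w^*\Sigma_tw=(e^{2at}-1)/(2a)$, so the Gaussian
vector $\Sigma_s^{-1/2}q(t)$ has variance at least $ce^{2at}$ in some direction.
This gives the first claim. For the second, test $G_t$ on
$f(r)=we^{-\bar\zeta r}\one_{\{r\le1/(2a)\}}$ and use $Q\succeq I$.
\end{proof}

\subsection{What the tax costs the opponent}

Let $h$ be the largest number in $(0,T]$ with $ah\le1$ and $v(h)\le\Lambda$. This is
roughly the time after which control becomes urgent. Put
\[
  x=T/h,\qquad b=\min(1,v(T)),\qquad D_\lambda(t)=J_\lambda(t)-J_4(t).
\]
If $x>1$, then $ah=1$ or $v(h)=\Lambda$. Lemma~\ref{lem:growth}(e) therefore gives
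\begin{equation}\label{eq:vh}
  v(h)\ge c\min(1,h^4)\qquad(x>1).
\end{equation}
Since $T\ge1/M$, we have $h\ge x^{-2}$ whenever $x>M$.

\begin{lemma}\label{lem:slack}
Suppose $x>M$, $t\ge T/2$ and $M\le\lambda\le\infty$. Then $b=1$, and
\[
  D_\lambda(t)\ge c\sqrt\Lambda\,x,\qquad
  D_\lambda(t)\ge cx^{-8}\min(\lambda,e^{2at}).
\]
\end{lemma}

\begin{proof}
We have $D_\lambda(t)=\sum_if_\lambda(\mu_i(t))$, where
$f_\lambda(\mu)=\lambda\log(1+\mu/\lambda)-4\log(1+\mu/4)$. This function increases
in $\mu$ and $\lambda$, and $f_\lambda(\mu)\ge c\min(\mu^2,\mu,\lambda)$.

If $v(h)=\Lambda$, then $\mu_i(h)\le\sqrt\Lambda$, so
$\sum_i\min(\mu_i(h)^2,\mu_i(h),\lambda)\ge\sqrt\Lambda$. The first bound follows
from Lemma~\ref{lem:growth}(c). If $ah=1$, then $aT=x$ and
$\mu_1(t)\ge cx^{-4}e^x\ge e^{x/2}$. Hence
$D_\lambda(t)\ge f_M(e^{x/2})\ge Mx/4$. In both cases $v(T)\ge1$.

The second bound follows from the first if $at\le1$, and from
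$\mu_1(t)\ge cx^{-4}e^{2at}$ otherwise.
\end{proof}

\section{A strategy for an unknown matrix}
\label{sec:strategy}

We keep track of the information matrix and the least squares estimate,
\[
  V_t=\int_0^tqq^\top ds,\qquad
  \hat A_t=\Big(\int_0^t(dq-u\,ds)\,q^\top\Big)V_t^{-1}.
\]
We also need an estimate of $\sqrt{v(t)}$ that does not rely on a model. Divide
$[0,t]$ into $2k$ equal intervals $I^k_1,\dots,I^k_{2k}$, and put
\[
  Z_t=\sum_{k\ge1}2^{-k}\max_{1\le j\le k}\big|X(I^k_{2j})-X(I^k_{2j-1})\big| .
\]

\paragraph{Watching.}
We begin with $u=0$, and inspect the data at the times
$\cT=\{T(1+\gamma)^{-j}:j\ge1\}$. Call $t$ \emph{early} if $t\le T/M$, and
\emph{late} otherwise. Put $\Gamma_t=1$ for early $t$ and $\Gamma_t=\Gamma$ for
late~$t$. An \emph{alarm} sounds at $t\in\cT$ if either
\begin{equation}\label{eq:A1}
  t\text{ is early and }Z_t\ge(T/t)^\alpha,
\end{equation}
or, for some early $s\in\cT$ with $s\le t$,
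\begin{equation}\label{eq:A2}
  s\,q(t)^\top V_s^{-1}q(t)\ge
  \Gamma_t\Big(\frac ts\Big)^{K_0+1}\Big[\frac Ts\Big(1+\frac1{Z_s}\Big)\Big]^\alpha .
\end{equation}
Let $\tau$ be the time of the first alarm, with $\tau=T$ if there is none. By
Lemma~\ref{lem:false} below and Borel--Cantelli, alarms almost surely do not
accumulate at time zero. On that null event we keep $u=0$.

\paragraph{Takeover.}
Suppose $\tau=t<T$, and put $\kappa=\kappa_t=4n+\log(T/t)$. Let $u_0$ be the optimal
feedback on $[t,T]$ for the matrix $\hat A_t$, the cost matrix $Q+\kappa V_t^{-1}$,
and the fuel price~$2$. For $t\le s\le T$ we set
\begin{equation}\label{eq:takeover}
  u(s)=u_0(s)-(\hat A_s-\hat A_t)q(s).
\end{equation}
The last term makes the system follow the model $\hat A_t$, as in model reference
adaptive control~\cite{IS}. The added cost keeps the position in the region where
we have data.

\paragraph{Final push.}
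Suppose there is no alarm. Put $\theta=T/M^5$ and $t_e=T-\theta$, which is later
than every time in~$\cT$. Let $\hat A=\hat A_{t_e}$ and
\[
  \hat y(t)=\Big(2\int_0^{T-t}e^{\hat A^\top r}Qe^{\hat Ar}\,dr\Big)q(t).
\]
Let $\hat\sigma^2$ be the variance of $X([t_e,T])$ for the passive process with
matrix $\hat A$, started at $q(t_e)$. From time $t_e$ we set
\begin{equation}\label{eq:push}
  u=-\eta\,\hat y/\hat\sigma,\qquad
  \eta=\varepsilon\min(1,Z_\theta),\qquad\varepsilon=M^{-K_2},
\end{equation}
until $\int|u|^2dt$ reaches $L\eta^2$, and then we set $u=0$. The absolute constant
$L$ and the exponent $K_2\ge1$ are chosen below. For large $M$ we have
$L\varepsilon^2\le1$.

We call the resulting strategy~$\cS$.

\section{Performance of the strategy}
\label{sec:performance}

Up to the takeover or the final push, $q$ is passive. Probabilities and moments
will refer to the passive process unless we say otherwise.

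\subsection{What we learn by watching}

Define
\begin{gather*}
  r_t=\min(t,1/a),\qquad \omega_t=t\tr(V_t^{-1}\Sigma_{r_t}),\qquad
  N_t=|q(t)|_{\min(t,h)}^2,\\
  \Delta_t=A-\hat A_t,\qquad \rho_t^2=\tr(\Delta_tV_t\Delta_t^\top).
\end{gather*}
With or without control, we have $\Delta_t=-S_tV_t^{-1}$, where
$S_t=\int_0^tdW\,q^\top$.

\begin{lemma}\label{lem:watch}
For every $t>0$ and $m\ge1$, and with $s=\min(t,h)$,
\[
  \|\omega_t\|_m\le C,\qquad \|\rho_t^2\|_m\le C(1+at),\qquad
  \|Z_t\|_m\le C\sqrt{v(t)},\qquad \|1/Z_t\|_m\le C\sqrt{\frac{s}{t\,v(s)}} .
\]
\end{lemma}

\begin{proof}
For $a\delta\le1$, let $c_1,\dots,c_n$ be the coefficients of the characteristic
polynomial of $e^{A\delta}$, and put
\begin{equation}\label{eq:filter}
  \tilde q_\delta(r)=q(r)+c_1q(r-\delta)+\dots+c_nq(r-n\delta),\qquad r\ge n\delta .
\end{equation}
By Cayley--Hamilton, this depends only on the noise in $[r-n\delta,r]$. It is a
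centered Gaussian vector. Its covariance is independent of $r$ and lies between
$\Sigma_\delta$ and $C\Sigma_{n\delta}$.

Take $\delta=r_t/(nk_0)$, with $k_0$ large in terms of $m$ and $n$, and let
$k=\lfloor t/(n\delta)\rfloor-1$. Then
\[
  V_t\succeq c\int_0^{n\delta}\sum_{j=1}^k
  \tilde q_\delta(r+jn\delta)\,\tilde q_\delta(r+jn\delta)^\top dr .
\]
For each $r$ the sum is a Wishart matrix. The inverse of a standard Wishart matrix
has diagonal entries distributed as $1/\chi^2_{k-n+1}$. Since
$V\mapsto\tr(V^{-1}\Sigma_\delta)$ is convex, we obtain
$\|\tr(V_t^{-1}\Sigma_\delta)\|_m\le C/(\delta k)\le C/t$. As
$\Sigma_{r_t}\preceq C\Sigma_\delta$, this bounds~$\omega_t$.

For $\rho_t$ we use the method of mixtures~\cite{dlPKL,APS}. For each matrix
$\Theta$, the variable
$\exp\big(\tr\Theta S_t^\top-\frac12\tr\Theta V_t\Theta^\top\big)$ has mean at
most one. Let $R=t\Sigma_{r_t}$, and average over matrices $\Theta$ with
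independent $N(0,R^{-1})$ rows. We find that
\[
  \mathcal E=\det(I+R^{-1}V_t)^{-n/2}
  \exp\big(\tfrac12\tr S_t(V_t+R)^{-1}S_t^\top\big)
\]
has mean at most one. Since $V_t+R\preceq(1+\omega_t)V_t$,
\[
  \rho_t^2\le(1+\omega_t)\big(n^2\log(1+\tr R^{-1}V_t)+2\log^+\mathcal E\big).
\]
Lemma~\ref{lem:growth}(a) gives $E\tr R^{-1}V_t\le Ce^{3at}$. The bound on $\rho_t$
now follows from the inequalities of Markov and H\"older.

Each $X(I^k_j)$ has variance at most $2v(t)$. The difference
$EX(I^k_{j+1})-EX(I^k_j)$ is the squared Hilbert--Schmidt norm of the block of
$G_t$ from $I^k_1$ to $I^k_{j+1}$. That block has rank at most $n$, so the
difference is at most $n\sqrt{v(t)}$. This bounds $\|Z_t\|_m$.

Finally, given the history before $I^k_{2j}$, the variable $X(I^k_{2j})$ has
variance at least $2v(t/2k)$. Applying \eqref{eq:CW} successively for
$j=1,\dots,k$ gives
\[
  P\Big(Z_t\le2^{-k}y\sqrt{v(t/2k)}\Big)\le(Cy^{1/2})^k .
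\]
Fix $k>2m$. Lemma~\ref{lem:growth}(c) gives $v(t/2k)\ge c(t/s)v(s)$, and the last
bound follows.
\end{proof}

\subsection{The takeover}

\begin{lemma}\label{lem:takeover}
If $\tau=t<T$, our conditional expected cost on $[t,T]$ is at most
$J_4(T-t)+O_t$, where
\[
  O_t=\kappa_tY_t\Big(\frac Tt+\sqrt\Lambda\,N_t\Big),\qquad
  Y_t=C(1+\omega_t)\Big(1+\frac{\rho_t^2+at}{\kappa_t}\Big)^2 .
\]
\end{lemma}

Note that $\|Y_t\|_m\le C(1+at/\kappa_t)^2$, by Lemma~\ref{lem:watch}.

\begin{proof}
Condition on the history up to $t$, and omit the subscript $t$ from $V$, $\hat A$,
$\Delta$, $\rho$, $\omega$ and $\kappa$. In this proof $q$ is the controlled
process, and integrals are over $[t,T]$. Put $\Phi=q^\top V^{-1}q$ and
$e(s)=\Delta_sq(s)$. Under \eqref{eq:takeover},
\[
  dq=(\hat Aq+u_0+e)\,ds+dW,\qquad u=u_0+e-\Delta q,\qquad|\Delta q|^2\le\rho^2\Phi .
\]
By It\^o's formula, $\rho_s^2$ has drift $nq^\top V_s^{-1}q-|e|^2\le n\Phi-|e|^2$.
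Hence
\begin{equation}\label{eq:rls}
  E\!\int|e|^2\le\rho^2+nE\!\int\Phi .
\end{equation}
Let $F(k)$ be the optimal cost from $q(t)$ for the matrix $\hat A$, the cost matrix
$Q+kV^{-1}$ and the price~$2$. Completing the square in the Bellman equation gives
\begin{equation}\label{eq:square}
  E\!\int\big(q^\top Qq+\kappa\Phi+2|u_0+e|^2\big)\le F(\kappa)+2E\!\int|e|^2 .
\end{equation}
Both inequalities hold first up to localizing stopping times. Since $\kappa\ge4n$,
together they bound $E\int\Phi$ uniformly. Then $\rho_s$, and hence $\hat A_s$, is
almost surely bounded. So the solution does not explode, and the localization can
be removed.

Without the term $\kappa\Phi$, the left side of \eqref{eq:square} is at least
$F(0)$. Using \eqref{eq:rls}, we get
\[
  \kappa E\!\int\Phi\le2\big(F(\kappa)-F(0)+2\rho^2\big).
\]
Since $|u|^2\le2|u_0+e|^2+2\rho^2\Phi$, our expected cost is at most
\begin{equation}\label{eq:ctg}
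  F(\kappa)+2\rho^2+2\rho^2E\!\int\Phi
  \le F(\kappa)+2\rho^2+\frac{4\rho^2}\kappa\big(F(\kappa)-F(0)+2\rho^2\big).
\end{equation}

Put $\kappa'=\kappa+4\rho^2$, and consider two problems for the true matrix $A$ at
price~$4$. Let $B_1$ be the optimal noiseless cost from $q(t)$, with cost matrix
$Q+\kappa'V^{-1}$. Let $B_2$ be the optimal expected cost from the origin, with
cost matrix $\kappa'V^{-1}$.

A trajectory for $A$ with control $w$ is a trajectory for $\hat A$ with control
$w+\Delta q$, and $2|w+\Delta q|^2\le4|w|^2+4\rho^2\Phi$. Combining this observation
with \eqref{eq:subadd}, once for $A$ and once for $\hat A$, gives
\begin{equation}\label{eq:compare}
  F(\kappa)\le J_4(T-t)+B_1+B_2,\qquad F(\kappa)-F(0)\le B_1+B_2 .
\end{equation}

Lemma~\ref{lem:growth}(d), with $s=\min(t,h)$, gives
$B_1\le C(\sqrt\Lambda+\kappa'\omega)N_t$. To bound $B_2$, divide time into windows
of length $r=r_t$. At the end of each window, apply Lemma~\ref{lem:growth}(d) to
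the displacement caused by the noise in that window. The contributions of different
windows are independent and centered, so their expected costs add. Each is at most
$C(1+\kappa'r\tr(V^{-1}\Sigma_r))$. Therefore
\[
  B_2\le C(1+at+\kappa'\omega)\,T/t .
\]
Substituting these bounds into \eqref{eq:compare} and \eqref{eq:ctg} proves the lemma.
\end{proof}

\subsection{The final push}

Condition on the history up to $t_e$. Let $\sigma^2$ be the conditional variance of
$X=X([t_e,T])$ for the passive process, and let $d^2$ be the conditional expectation
of $\int_{t_e}^T|\Delta_{t_e}q|^2dt$. Let $\psi$ be the change in conditional
expected cost, including fuel, caused by the push.

\begin{lemma}\label{lem:push}
We always have $\psi\le C(\eta\sigma+\eta^2)$. There is an absolute constant
$c_0>0$ such that
\[
  \psi\le-c\eta\sigma+C\eta^2\qquad\text{whenever }d\le c_0 .
\]
If $x\le M^2$, then $P(d>c_0)\le CM^{-1/2}$.
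\end{lemma}

\begin{proof}
For the first two claims, expectations are conditional and integrals are over
$[t_e,T]$. Write $\|f\|^2=E\int|f|^2$. Define $y$ as we defined $\hat y$, but with
$A$ in place of~$\hat A$. It\^o's formula gives
\begin{equation}\label{eq:two}
  X=EX+\int y\cdot dW=\text{const}+\int\hat y\cdot(dW+\Delta_{t_e}q\,dt).
\end{equation}
In particular $\|y\|=\sigma$.

Regard the push as a functional of the passive path. By Girsanov's theorem, the
controlled law has density $\mathcal L=\exp(\int u\cdot dW-\frac12\int|u|^2)$. Since
$\int|u|^2\le L\eta^2\le1$, we have $\|\mathcal L-1-\int u\cdot dW\|_2\le CL\eta^2$.
Therefore
\begin{equation}\label{eq:psi}
  \psi\le E\big[(X-EX)(\mathcal L-1)\big]+L\eta^2
  \le E\!\int y\cdot u+CL\eta^2(1+\sigma).
\end{equation}
This proves the first claim.

Subtract the two expressions in \eqref{eq:two}. Every Gaussian vector $\xi$
satisfies $E|\xi|^4\le3(E|\xi|^2)^2$, so
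\[
  \|y-\hat y\|^2=\Var\int\hat y\cdot\Delta_{t_e}q\,dt\le3d^2\|\hat y\|^2 .
\]
If $d\le c_0$ and $c_0$ is small, it follows that $\|y-\hat y\|\le\sigma/10$. By
Pinsker's inequality, the passive laws for $A$ and $\hat A$ differ by at most $d/2$
in total variation. So the event $|X-EX|\le2\sigma$ has probability at least $1/2$
under $\hat A$, and \eqref{eq:CW} gives $\hat\sigma\le C\sigma$. By symmetry,
$\sigma\le C\hat\sigma$.

The fuel limit is therefore reached with probability at most $C/L$, and
\[
  E\!\int y\cdot u\le-\frac{\eta}{\hat\sigma}\Big(\frac9{10}-CL^{-1/2}\Big)\sigma^2 .
\]
The constants here are absolute. We fix $L$ so that the right side is at most
$-c\eta\sigma$. Since $\eta\le1/M$, the second claim follows from~\eqref{eq:psi}.

For the last claim, put $r=r_{t_e}\ge h/2$ and
$\Phi(s)=q(s)^\top V_{t_e}^{-1}q(s)$, so that $\int_0^{t_e}\Phi=n$. For
$s\in[t_e,T]$, solve \eqref{eq:filter} for $q(s)$ and average over
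$\delta\in[r/2n,r/n]$. Since $\theta\le r/2n$, all the times $s-k\delta$ with
$1\le k\le n$ lie in $[0,t_e]$. We obtain
\[
  \Phi(s)\le\frac Cr\Big(1+\omega_{t_e}\operatorname{avg}_\delta
  |\tilde q_\delta(s)|_r^2\Big).
\]
Thus $d^2\le C(\theta/r)\rho_{t_e}^2(1+\omega_{t_e}\Xi)$, for a variable $\Xi\ge0$
with unconditional mean at most~$C$. Lemma~\ref{lem:watch} gives
$(Ed)^2\le C\theta(1+aT)/r\le C\theta x^2/T\le C/M$.
\end{proof}

\subsection{The alarms}

Put
\[
  t_*=h\Big(2+\frac\alpha{20}\log x\Big),\qquad t_+=hx^{4\alpha}.
\]
We show that early alarms are unlikely before $t_*$, and that for large $x$ one is
very likely to sound by~$t_+$.

\begin{lemma}\label{lem:false}
For every $m$, an alarm at an early time $t\le t_*$ has probability at most
$C(t/T)^mb^2$. If $x\le M^2$, an alarm at a late time has probability at most
$C_M\Gamma^{-2}b^2$.
\end{lemma}

\begin{proof}
The left side of \eqref{eq:A2} is at most $\omega_s|q(t)|_{r_s}^2$. Each of its
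$L^m$ norms is at most $C(t/s)^{K_0}e^{3at}$. Also $E\min(1,Z_s)^8\le Cb^4$. We
apply Markov's inequality with exponent $m\ge4/\alpha$, then Cauchy--Schwarz, and
sum over~$s$. This gives
\begin{equation}\label{eq:PA2}
  P\big(\text{\eqref{eq:A2} holds for some }s\big)\le
  C\Big(\frac{e^{3at}}{\Gamma_t(T/t)^\alpha}\Big)^mb^2 .
\end{equation}
Since $aT\le x$, the claim about late times follows.

If $t\le t_*$ is early, then $x\le C(T/t)^2$ and $\Lambda\le(T/t)^\alpha$. Hence
$e^{at}\le C(T/t)^{\alpha/10}$, and \eqref{eq:PA2} is as small as required.
Lemma~\ref{lem:growth}(c) gives $\sqrt{v(t)}\le C(T/t)^{3\alpha/4}$. So
\eqref{eq:A1} has probability at most
\[
  C\big(\sqrt{v(t)}\,(t/T)^\alpha\big)^{m+4}\le C(t/T)^{m\alpha/4}b^2 .
\]
As $m$ may be taken arbitrarily large, the proof is complete.
\end{proof}

For $t\in\cT\cup\{T\}$, let $t^-=t/(1+\gamma)$ be the preceding inspection time.
Define
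\[
  R_t=v(t-t^-)+\int_0^{t-t^-}|Q^{1/2}e^{Ar}q(t^-)|^2dr .
\]
By \eqref{eq:basic}, $R_t$ bounds the loss from remaining passive for one more step:
\begin{equation}\label{eq:step}
  E\big[X([t^-,t])\,\big|\,\text{history up to }t^-\big]\le J_4(t-t^-)+R_t .
\end{equation}
With $s=\min(t^-,h)$, Lemma~\ref{lem:growth} gives
\begin{equation}\label{eq:Rt}
  R_t\le C(t/s)^K\Big(e^{4a(t-t^-)}v(s)+e^{2a(t-t^-)}\sqrt{v(s)}\,N_{t^-}\Big).
\end{equation}

\begin{lemma}\label{lem:timely}
Suppose $x>M$, and let $t\in\cT\cup\{T\}$ with $t>t_*$. Put
$U_t=(R_t+\kappa_tY_t\sqrt\Lambda\,N_t)\one_{\{\tau\ge t\}}$.
\begin{enumerate}
\item[(a)] $P(\tau\ge t)\le C\Gamma_t^{1/2}x^Ke^{-at/3}$, and
$\|U_t\|_{2p}\le C\Gamma_t^2x^{12\alpha}(t/h)^{K_1}$.
\item[(b)] If $t>t_+$, and either $t$ is early or $x\ge M^2$, then
$P(\tau\ge t)\le Cx^{-m}$ for every~$m$.
\end{enumerate}
The exponent $K_1$ does not depend on $\alpha\le1/8$ or on~$p$.
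\end{lemma}

\begin{proof}
Let $s$ be the last inspection time not exceeding $h$. It is early. By
\eqref{eq:vh} and Lemmas~\ref{lem:growth} and~\ref{lem:watch},
$\|1/Z_s\|_m\le Cx^4$. Also $\|\tr(\Sigma_h^{-1}V_s)\|_m\le Cs$. Thus, if there is
no alarm at an inspection time $t'\ge h$, the failure of \eqref{eq:A2} gives
\begin{equation}\label{eq:H}
  N_{t'}\le H\,\bar H(t'),\qquad
  \bar H(t')=\Gamma_{t'}x^{5\alpha}(t'/h)^{K_0+1},
\end{equation}
where the random variable $H$ satisfies $\|H\|_m\le C$. Split according to whether
$H\le e^{at'}$, and apply Lemma~\ref{lem:growth}(e). This gives
\begin{equation}\label{eq:noalarm}
  P(\text{no alarm at }t')\le C\bar H(t')^{1/2}e^{-at'/2}.
\end{equation}
Taking $t'=t^-\ge2t/3$ proves the first claim in~(a).

Next, write $q(t)$ as $e^{A(t-t^-)}q(t^-)$ plus fresh noise. By \eqref{eq:H},
\eqref{eq:Rt}, Lemma~\ref{lem:growth}(a) and $at\le t/h$,
\[
  \|U_t\|_{4p}\le C\Lambda(\log x)(t/h)^K\bar H(t)\,e^{4\gamma at}.
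\]
Now $\|U_t\|_{2p}\le\|U_t\|_{4p}P(\tau\ge t)^{1/(4p)}$. Since $4\gamma=1/(12p)$,
the exponential is cancelled by \eqref{eq:noalarm}. As $\Lambda\le x^\alpha$, this
completes~(a).

In (b), the last inspection time $t'\le t_+$ is early and precedes~$t$. It
satisfies $t'/h\ge x^{4\alpha}/2$. If $ah=1$, apply \eqref{eq:noalarm}. If
$v(h)=\Lambda$, then $\|1/Z_{t'}\|_m\le Cx^{-2\alpha}$, so \eqref{eq:A1} fails at
$t'$ with probability at most $Cx^{-\alpha m}$ for every~$m$.
\end{proof}

We now fix $\alpha$ so that $(12+4K_1)\alpha\le1/2$. Then
\begin{equation}\label{eq:sqrt}
  \|U_t\|_{2p}\le C\sqrt x\qquad\text{for early $t$ with }t_*<t\le t_+ .
\end{equation}
There are at most $C\log x$ inspection times after $t_*$.

\begin{lemma}\label{lem:early}
We have $\|O_\tau\one_{\{\tau\text{ early}\}}\|_p\le Cx$. If $x\le M$, then
$P(\tau\text{ early})$ and $E[O_\tau;\,\tau\text{ early}]$ are at most $CM^{-p}b$.
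\end{lemma}

\begin{proof}
We sum the norms of $O_t\one_{\{\tau=t\}}$ over early~$t$. For $t\le t_*$ we have
$\|O_t\|_{2p}\le C(T/t)^K$. By Lemma~\ref{lem:false} and H\"older's inequality,
these terms contribute at most $C$ in $L^p$, and at most $CM^{-p}b$ in~$L^1$. If
$x\le M$, every early time is at most $h$, so there are no other terms.

Suppose $x>M$. For $t_*<t\le t_+$, the number $\kappa_t$ is comparable to $\log x$.
By Lemma~\ref{lem:timely}(a),
\[
  \|Y_t\one_{\{\tau=t\}}\|_p\le
  C\Big(1+\frac{at}{\log x}\Big)^2\min\big(1,x^Ke^{-at/3}\big)^{1/(2p)}\le C .
\]
The terms $\kappa_tY_tT/t$ are thus dominated by a geometric series, with sum at
most $C(\log x)T/t_*\le Cx$. By \eqref{eq:sqrt}, the remaining parts of these $O_t$
contribute at most $C\sqrt x\log x$.

For early $t>t_+$ we have $\|O_t\one_{\{\tau=t\}}\|_{2p}\le Cx^K$.
Lemma~\ref{lem:timely}(b) shows that these terms contribute at most~$C$.
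\end{proof}

\section{Results for fuel tax regret}
\label{sec:results}

We prove \eqref{eq:goal} for $\cS$ in two cases. When $x$ is large, we come close
to the opponent with price~$4$. When $x$ is bounded, we improve on doing nothing.

\subsection{When control is urgent}

Suppose $x\ge M^2$ and $\lambda\ge\max(M,\Gamma^2)$. Sums in this subsection are
over $t\in\cT\cup\{T\}$. By \eqref{eq:basic},
\[
  J_4(T-\tau)+\sum_{t\le\tau}J_4(t-t^-)\le J_4(T).
\]
Given the history up to $T^-$, the mean of $\sigma^2$ is at most the variance of
$X([T^-,T])$, which is at most $C(1+R_T)^2$. So Lemma~\ref{lem:push} gives
$E[\psi;\,\tau=T]\le C+CE[R_T;\,\tau=T]$. The event $\{\tau\ge t\}$ is determined
at time~$t^-$. Hence \eqref{eq:step} and Lemma~\ref{lem:takeover} give
\begin{equation}\label{eq:urgent}
  J_\cS\le J_4(T)+C+C\sum_tE[R_t;\,\tau\ge t]+E[O_\tau;\,\tau<T].
\end{equation}

By Lemma~\ref{lem:early}, early alarms contribute at most $Cx$ to the last term.
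For $t\le t_*$, use \eqref{eq:Rt}, together with $e^{at}\le Cx^{\alpha/20}$ and the
bound $v(s)\le C\Lambda s/h$ for $s\le h$. These give
$\sum_{t\le t_*}ER_t\le Cx$. The times $t_*<t\le t_+$ are early, since
$t_+\le T/\sqrt x$. By \eqref{eq:sqrt}, they contribute at most $Cx$ to the sum.

For $t>t_+$ we have
\[
  \big\|(R_t+O_t)\one_{\{\tau\ge t\}}\big\|_2\le Cx^K\min(\Gamma^2,e^{2aT}).
\]
The bound by $\Gamma^2$ comes from Lemma~\ref{lem:timely}(a). For the bound by
$e^{2aT}$, discard the indicator, and use \eqref{eq:Rt} and
$\|N_t\|_m\le Cx^Ke^{2at}$. By Lemma~\ref{lem:slack}, the minimum is at most
$Cx^8D_\lambda(T)$. Cauchy--Schwarz and Lemma~\ref{lem:timely}(b) now show that all
times $t>t_+$ together contribute at most $CD_\lambda(T)/x$ to~\eqref{eq:urgent}.

Using Lemma~\ref{lem:slack} once more, we conclude that
\[
  J_\cS\le J_4(T)+C\big(\Lambda^{-1/2}+x^{-1}\big)D_\lambda(T)\le J_\lambda(T),
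\]
provided $M_0$ is large. The constants here do not depend on~$\Gamma$.

\subsection{When control can wait}

Suppose $x\le M^2$. The passive cost to go from time $\tau$ is at least
$J_\infty(T-\tau)$. Put $D=D_\infty(T/2)$. Since $D_\infty$ is nonnegative and
increasing, Lemma~\ref{lem:takeover} gives
\begin{equation}\label{eq:wait}
  J_\cS-J_\infty(T)\le E[O_\tau-D;\,\tau\text{ early}]
  +E[O_\tau;\,T/M<\tau<T]+E[\psi;\,\tau=T].
\end{equation}
By Lemma~\ref{lem:false}, the second term is at most $C_Mb/\Gamma$, and a late
alarm has probability at most $1/4$ if $\Gamma$ is large. For the first term,
\begin{equation}\label{eq:first}
  E[O_\tau-D;\,\tau\text{ early}]\le
  -\tfrac12DP(\tau\text{ early})+CM^2\Lambda^{-(p-1)/2}b .
\end{equation}
If $x\le M$, this is immediate from Lemma~\ref{lem:early}. If $x>M$, use
$O_\tau\le D/2+O_\tau^p(D/2)^{1-p}$ together with Lemmas~\ref{lem:slack}
and~\ref{lem:early}.

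To treat the third term, put $\bar\sigma=\|\sigma\|_2$ and
$w=\min(1,\sqrt{v(\theta)})$. We have
\begin{equation}\label{eq:sigma}
  \sigma^2=2v(\theta)+4\|G_\theta^*f\|^2,\qquad f(r)=Q^{1/2}e^{Ar}q(t_e).
\end{equation}
Thus $\bar\sigma\ge w$, and $\sigma^2$ is a quadratic polynomial in a Gaussian
vector. Lemma~\ref{lem:watch} gives $\|\eta\|_4\le C\varepsilon w$ and
$E(1/\eta)\le C/(\varepsilon w)$.

First suppose $P(\tau=T)<1/2$. Then $P(\tau\text{ early})\ge1/4$, so $x>M$ by
Lemma~\ref{lem:early}. From \eqref{eq:sigma} and Lemma~\ref{lem:growth} we get
$\bar\sigma\le CM^Ke^{aT}$, while Lemma~\ref{lem:slack} gives $D\ge cM^{-16}e^{aT}$.
We choose $K_2=K+17$ in \eqref{eq:push}. For large $M$,
\[
  -\tfrac12DP(\tau\text{ early})+E[\psi;\,\tau=T]
  \le-D/8+C\varepsilon\bar\sigma\le-D/16\le-1 .
\]

Now suppose $P(\tau=T)\ge1/2$. Each of the events
\[
  \sigma\ge c\bar\sigma,\qquad \eta\ge c\varepsilon w,\qquad d\le c_0
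\]
has probability at least $7/8$, by \eqref{eq:CW}, Markov's inequality and
Lemma~\ref{lem:push} respectively. With probability at least $1/8$, all three occur
and $\tau=T$. So Lemma~\ref{lem:push} and H\"older's inequality give
\[
  E[\psi;\,\tau=T]\le-c\varepsilon w\bar\sigma
  +C\varepsilon w\bar\sigma\,P(d>c_0)^{1/4}+C\varepsilon^2w^2
  \le-c\varepsilon w^2 .
\]
Since $h\ge M^{-3}$, \eqref{eq:vh} gives $v(h)\ge cM^{-12}b$; this is also true when
$h=T$. Since $M^{-5}h\le\theta\le h$, Lemma~\ref{lem:growth}(c) gives
$w^2\ge cM^{-K}b$.

In either case, for large $M$, \eqref{eq:wait} and \eqref{eq:first} yield
\[
  J_\cS-J_\infty(T)\le
  \big(-M^{-K_3}+CM^{2-\alpha(p-1)/2}+C_M/\Gamma\big)\,b ,
\]
where $K_3$ does not depend on~$p$. Choose $p$ with $\alpha(p-1)/2\ge K_3+3$, then
$M_0$, and then $\Gamma$, so that the right side is at most $-\frac12M^{-K_3}b$.

On the other hand, Lemma~\ref{lem:growth}(c) gives $v(T)\le C_Mv(h)\le C_Mb$. By
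\eqref{eq:basic},
\[
  J_\lambda(T)-J_\infty(T)\ge-C_Mb/\lambda .
\]
Hence $J_\cS\le J_\lambda(T)$ once $\lambda$ is large in terms of $n$ and~$M$. Since
$M=\max(M_0,1/T)$, this completes the proof of Theorem~\ref{thm:main}.

\subsection{Short horizons and unknown control coefficients}

We now prove Theorem~\ref{thm:limits}.

For (a), suppose that \eqref{eq:goal} can be achieved with one $\lambda$ along a
sequence $T\to0$. Rescale so that the horizon is $1$ and the state cost is
$\epsilon q^2$, where $\epsilon=T^2$. For a fixed coefficient $a>0$, let $q^0$ be the
passive process driven by the same noise as~$q$. Put
\[
  \Pi(t)=\frac{e^{2a(1-t)}-1}{2a},\qquad y=\Pi q^0,\qquad
  \langle f,g\rangle=E\!\int_0^1fg\,dt .
\]
As $\epsilon\to0$, It\^o's formula and \eqref{eq:logdet} give
\begin{align*}
  J_\cS-J_\infty&=\|u\|^2+2\epsilon\langle u,\Pi q\rangle
     =(1+O(\epsilon))\|u\|^2+2\epsilon\langle u,y\rangle,\\
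  J_\lambda-J_\infty&=-(1+o(1))\,\epsilon^2\|y\|^2/\lambda .
\end{align*}
Thus, for small $\epsilon$,
\begin{equation}\label{eq:necessary}
  \|u\|\le3\epsilon\|y\|,\qquad|\langle u,y\rangle|\ge\epsilon\|y\|^2/(3\lambda).
\end{equation}

Fix $k\ge1$, take $a>k$, and use primes for quantities computed with the
coefficient $a'=a+k$. Let $\nu$ be the first time at which the likelihood ratio of
$a'$ to $a$ reaches $2$, or $k/a$ if that is earlier. Then
$E'\int_0^\nu u^2\le2\|u\|^2$. Apply \eqref{eq:necessary} to both coefficients, and
split the inner product for $a'$ at time~$\nu$. This gives, with an absolute
constant,
\begin{equation}\label{eq:lower}
  \frac1\lambda\le C\,\frac{\|y\|+\|y'\one_{\{t>\nu\}}\|}{\|y'\|}.
\end{equation}

Let $\epsilon\to0$, and then let $a\to\infty$. Under $a'$, the logarithm of the
likelihood ratio is $k\int q\,dW+\frac12k^2\int q^2$, and
$E'\int_0^{k/a}q^2\to0$. So $P'(\nu<k/a)\to0$. Since $y'$ is Gaussian, this event
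makes no contribution to \eqref{eq:lower} in the limit. Direct integration gives
$\|y\|^2\sim e^{4a}/(32a^4)$, and
\[
  \frac{\|y\|}{\|y'\|}\to e^{-2k},\qquad
  \limsup\frac{\|y'\one_{\{t>k/a\}}\|^2}{\|y'\|^2}\le2e^{-2k}.
\]
Hence $1/\lambda\le Ce^{-k}$ for every $k$, which is a contradiction.

For (b), note that control has no effect when $\beta=0$. To match the opponent in
that case, a strategy must set $u=0$ along almost every Brownian path. Then $q=W$
solves the controlled equation for every $\beta$, so our expected cost is always
$T^2/2$. When $\beta=1$, the opponent pays
$\lambda\log\cosh(T/\sqrt\lambda)<T^2/2$. This proves Theorem~\ref{thm:limits}.

\section{Conclusions and problems for further study}
\label{sec:conclusions}

For fully actuated linear systems started at the origin, with a positive definite
quadratic cost and a known horizon, a bounded advantage in the price of fuel
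compensates for complete ignorance of the matrix~$A$. We need no advantage in the
state cost, no additive allowance, and no free observation period.

Our value of $\lambda$ grows very rapidly with $n$, and we do not know the true
rate. Even for $n=1$, it would be interesting to find the least $\lambda$ and to
decide whether a Bayesian strategy attains it, as happens for the constant drift
in~\cite{FGRW}. Our final push uses the value of $T$ in an essential way, so we
also do not know whether one strategy can work for all $T\ge1$ at once. Finally, we
have not treated a nonzero starting position, or the system
\[
  dq=(Aq+z+u)\,dt+dW,
\]
in which a constant drift $z$ must be learned together with~$A$.

\end{document}
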